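\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{center}
{\large\textbf{A double counting proof of the (logarithmic) least squares optimality
of the spanning tree mean for pairwise comparison matrices with a connected graph}}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Every spanning tree in the graph of a pairwise comparison matrix determines a weight
vector. Boz\'oki and Tsyganok showed that, if the graph is connected, the arithmetic
(geometric) mean of these vectors solves the (logarithmic) least squares problem,
whether the matrix is complete or not. We give a short, self-contained proof. The
deviation of a tree's vector from the optimum is a sum of residuals along a path.
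Taken over all trees, these paths regroup into cuts, and the residuals of an optimum
sum to zero across every cut. No Laplacian matrix, determinant, cycle law or exchange
of edges is needed. The same argument covers repeated comparisons with positive
weights, which is the setting of Kirchhoff's network theorem.
\end{abstract}

\section{Introduction}

A decision maker who cannot score a list of alternatives directly can often compare
them two at a time. The answers tend to contradict each other, and some may be
missing, so a method is needed to turn them into weights. This paper is about the
reason why two such methods agree. See Csat\'o and Boz\'oki \cite{CsatoBozoki2026}
for a recent overview of the field.

\subsection{Multiplicative matrices and logarithmic least squares (LLS)}

In a \emph{multiplicative pairwise comparison matrix} $\mathbf{A}=[a_{ij}]$ of size
$n\times n$, the element $a_{ij}>0$ estimates the ratio of the weights of objects $i$
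and $j$, and $a_{ji}=1/a_{ij}$. Any number of pairs, possibly none, may be left
uncompared. The \emph{graph} $G$ of the matrix has nodes $1,\ldots,n$, and its edge set
$E$ consists of the compared pairs $\{i,j\}$, $i\neq j$.

\begin{definition}
The LLS problem \cite{CrawfordWilliams1985,Kwiesielewicz1996,TakedaYu1995} is
\begin{equation}\label{LLS}
\min \sum_{\{i,j\}\in E}\left(\log a_{ij}-\log\frac{w_i}{w_j}\right)^2
\qquad\text{subject to}\quad w_1,\ldots,w_n>0.
\end{equation}
\end{definition}

The pairs $(i,j)$ and $(j,i)$ give the same square, so summing over all known elements
would only double the objective. Multiplying $\mathbf{w}$ by a positive scalar leaves
the objective unchanged.

\subsection{Additive matrices and least squares (LS)}

In an \emph{additive pairwise comparison matrix} $\mathbf{B}=[b_{ij}]$, the known
elements are real numbers that estimate differences, and $b_{ji}=-b_{ij}$. Its graph is
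defined in the same way.

\begin{definition}
The LS problem is
\begin{equation}\label{LS}
\min \sum_{\{i,j\}\in E}(b_{ij}-y_i+y_j)^2
\qquad\text{subject to}\quad \mathbf{y}\in\mathbb{R}^n,\ y_1=0.
\end{equation}
\end{definition}

The minimum is attained, since (\ref{LS}) asks for the point of a linear subspace of
$\mathbb{R}^E$ nearest to a given point. Uniqueness will follow from the proof in
Section 2.

\subsection{The mean over spanning trees and the earlier proofs}

Let $G$ be connected, let $\mathcal{T}$ be the set of its spanning trees, and let
$S=|\mathcal{T}|$. Each node is joined to node 1 by exactly one path of a tree
$T\in\mathcal{T}$. Hence there is exactly one vector $\mathbf{y}^T$ with
\[
y^T_1=0,\qquad y^T_i-y^T_j=b_{ij}\quad\text{for every edge $\{i,j\}$ of $T$.}
\]
In the multiplicative case, the equations $w^T_i/w^T_j=a_{ij}$ on the edges of $T$
determine a positive vector $\mathbf{w}^T$ up to a scalar. Averaging the vectors of all
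trees was proposed as a weighting method by Tsyganok \cite{Tsyganok2010} and by Siraj,
Mikhailov and Keane \cite{SirajMikhailovKeane2012}. Lundy, Siraj and Greco
\cite{LundySirajGreco2017} identified the geometric mean with the LLS solution for
complete matrices. Boz\'oki and Tsyganok \cite{BozokiTsyganok2019} did so for every
connected graph.

Their theorem can also be derived from results that go back to Jacobi
\cite{Jacobi1841} and Kirchhoff \cite{Kirchhoff1847}; Kassel and L\'evy
\cite{KasselLevy2022} list several later versions. Four earlier arguments should
therefore be compared with ours.

\begin{itemize}
\item \emph{Edge exchange.} The proof in \cite{BozokiTsyganok2019} starts from the
description of the optimum as the unique solution of a Laplacian system
\cite{BozokiFulopRonyai2010}. It builds an auxiliary consistent matrix for each tree,
and verifies the system by pairing terms from trees that differ in one edge.

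\item \emph{Projections.} Nerode and Shank \cite{NerodeShank1961} (see also
\cite[Section 3]{CatanzaroChernyakKlein2015}) attach to each tree a projection onto the
cycle space. An edge exchange shows that the mean of these projections is self-adjoint,
so it is the orthogonal projection.

\item \emph{Determinants.} The least squares solution of a system of full column rank
is an average of the solutions of its nonsingular square subsystems, weighted by squared
determinants \cite{BenTalTeboulle1990,Jacobi1841}. A brief proof applies Cramer's rule
and the Cauchy--Binet formula to the residual vector, as in
\cite[Appendix A.1]{RheeByunSeo2026}. For graphs one must also show that the maximal
minors of the reduced incidence matrix are $\pm1$ for spanning trees and $0$ otherwise.

\item \emph{Unit currents.} With equal resistances, the unit current between two nodes
is the mean of the unit flows along the tree paths joining them. The textbook proof
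\cite[Section II.1]{Bollobas1998} checks the voltage law around each cycle by counting
spanning forests with two components. To reach least squares, one then passes from this
current to its potential and combines the potential with the normal equations.
\end{itemize}

The last argument is the closest to ours, and we take from it the correspondence
between trees and two-component forests. Working with residuals is also standard, as in
the third argument. Our contribution is the observation that this correspondence, applied
directly to the residuals of an optimum, proves the theorem at once. The currents,
potentials, operators and determinants above can then all be left out. We have not seen
the proof in this form elsewhere.

Section 2 contains the theorem, the proof and an illustration. Section 3 treats weighted
comparisons and their meaning in electric circuits. Section 4 concludes.

\section{Main result: a short proof that the spanning tree mean is (logarithmic) least squares optimal}

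The following are Theorems 2.1 and 2.2 of \cite{BozokiTsyganok2019}.

\begin{theorem}\label{mult}
\textbf{(multiplicative)} Suppose that the graph of a complete or incomplete
multiplicative pairwise comparison matrix $\mathbf{A}$ is connected. Then the optimal
solutions of (\ref{LLS}) are exactly the positive multiples of the vector with coordinates
\[
w_k=\Big(\prod_{T\in\mathcal{T}}w^T_k\Big)^{1/S},\qquad k=1,\ldots,n.
\]
\end{theorem}

Rescaling any $\mathbf{w}^T$ only rescales the geometric mean, so we may take $w^T_1=1$
for all $T$, and $w_1=1$ in (\ref{LLS}). The substitutions $b_{ij}=\log a_{ij}$,
$y_i=\log w_i$ and $y^T_i=\log w^T_i$ then show that Theorem \ref{mult} is equivalent to
its additive form.

\begin{theorem}\label{add}
\textbf{(additive)} Suppose that the graph of a complete or incomplete additive pairwise
comparison matrix $\mathbf{B}$ is connected. Then the unique optimal solution of
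(\ref{LS}) is
\[
\mathbf{y}=\frac1S\sum_{T\in\mathcal{T}}\mathbf{y}^T.
\]
\end{theorem}

\begin{proof}
Let $\mathbf{y}$ be any optimal solution, with residuals $r_{ij}=b_{ij}-y_i+y_j$. For a
set $U$ of nodes with $1\notin U$, let the cut $\delta(U)$ be the set of edges of $G$
leaving $U$, written as $(i,j)$ with $i\in U$ and $j\notin U$. Adding $t$ to $y_i$ for all
$i\in U$ replaces $r_{ij}^2$ by $(r_{ij}-t)^2$ on these edges and changes no other term of
(\ref{LS}). The derivative at $t=0$ must vanish, so
\begin{equation}\label{cut}
\sum_{(i,j)\in\delta(U)}r_{ij}=0.
\end{equation}

Fix a node $k\neq1$, and let $P_T$ be the path in the spanning tree $T$ directed from $k$
to $1$. On its edges $r_{ij}=(y^T_i-y_i)-(y^T_j-y_j)$. Since $y^T_1=y_1=0$, telescoping
gives
\begin{equation}\label{path}
y^T_k-y_k=\sum_{(i,j)\in P_T}r_{ij}.
\end{equation}

Let $\mathcal{F}$ be the set of spanning forests of $G$ with exactly two components, one
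containing $k$ and the other containing $1$. For $F\in\mathcal{F}$, let $U_F$ be the node
set of the component of $k$. Deleting an edge $(i,j)\in P_T$ from $T$ leaves a forest
$F\in\mathcal{F}$ with $(i,j)\in\delta(U_F)$. Conversely, adding any $(i,j)\in\delta(U_F)$
to $F\in\mathcal{F}$ gives a spanning tree $T$ in which $(i,j)$ is the only edge leaving
$U_F$, so $(i,j)\in P_T$. These operations are inverse to each other. Hence, by
(\ref{path}) and (\ref{cut}),
\begin{equation}\label{count}
\sum_{T\in\mathcal{T}}(y^T_k-y_k)
=\sum_{T\in\mathcal{T}}\ \sum_{(i,j)\in P_T}r_{ij}
=\sum_{F\in\mathcal{F}}\ \sum_{(i,j)\in\delta(U_F)}r_{ij}
=0.
\end{equation}
Thus $y_k=\frac1S\sum_T y^T_k$. For $k=1$ both sides are zero.
\end{proof}

\textbf{Remark.} Complete matrices need no separate treatment. The theorem of
\cite{LundySirajGreco2017} on LLS optimality is thus obtained without Cayley's formula or
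the row geometric mean.

\begin{example}\label{ex}
(The double count on four nodes)

Let $G$ have the edges $12,13,23,24,34$, as in \cite[Example 3.1]{BozokiTsyganok2019}, and
let $k=2$. There are eight spanning trees and five forests in $\mathcal{F}$. Row $T$ of
Table 1 lists the residuals along $P_T$. Each is placed in the column of the forest that
remains when its edge is deleted. Row $T$ sums to $y^T_2-y_2$ by (\ref{path}), and every
column sums to zero by (\ref{cut}).
\end{example}

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
forest $F$ & $23,24$ & $23,34$ & $24,34$ & $13,24$ & $13,34$\\
$U_F$ & $\{2,3,4\}$ & $\{2,3,4\}$ & $\{2,3,4\}$ & $\{2,4\}$ & $\{2\}$\\
\hline\hline
tree $12,23,24$ & $r_{21}$ & & & & \\
tree $12,23,34$ & & $r_{21}$ & & & \\
tree $12,24,34$ & & & $r_{21}$ & & \\
tree $12,13,24$ & & & & $r_{21}$ & \\
tree $12,13,34$ & & & & & $r_{21}$\\
tree $13,23,24$ & $r_{31}$ & & & $r_{23}$ & \\
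tree $13,23,34$ & & $r_{31}$ & & & $r_{23}$\\
tree $13,24,34$ & & & $r_{31}$ & $r_{43}$ & $r_{24}$\\
\hline\hline
sum & $0$ & $0$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}\\[2mm]
\emph{Table 1. The terms of (\ref{count}) in Example \ref{ex}: rows are paths, columns are cuts}
\end{center}

\section{Weighted comparisons and electric circuits}

An extension to weighted least squares is proposed at the end of
\cite{BozokiTsyganok2019}. The resulting statement is a form of Kirchhoff's network
theorem \cite{Kirchhoff1847,NerodeShank1961}. We include it because the proof above needs
only one more factor.

Give each edge a weight $v_{ij}=v_{ji}>0$. A pair may be compared several times. In that
case $G$ has parallel edges, each with its own $b_{ij}$ and $v_{ij}$, and they count as
distinct edges in all sums, trees and forests. Let $v(H)$ be the product of the weights of
the edges of a subgraph $H$.

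\begin{theorem}\label{weighted}
\textbf{(weighted)} If $G$ is connected and all edge weights are positive, then the unique
minimizer of $\sum_{\{i,j\}\in E}v_{ij}(b_{ij}-y_i+y_j)^2$ subject to $y_1=0$ is
\[
\mathbf{y}=\frac{\sum_{T\in\mathcal{T}}v(T)\,\mathbf{y}^T}{\sum_{T\in\mathcal{T}}v(T)}.
\]
\end{theorem}

\begin{proof}
A minimizer exists as before, with distance measured in a weighted Euclidean norm. For any
minimizer $\mathbf{y}$, the shift that gave (\ref{cut}) now gives
$\sum_{(i,j)\in\delta(U)}v_{ij}r_{ij}=0$, and (\ref{path}) is unchanged. If $T$ arises from
$F$ by adding $(i,j)$, then $v(T)=v(F)v_{ij}$. So, for every $k\neq1$,
\[
\sum_{T\in\mathcal{T}}v(T)(y^T_k-y_k)
=\sum_{F\in\mathcal{F}}v(F)\sum_{(i,j)\in\delta(U_F)}v_{ij}r_{ij}=0.\qedhere
\]
\end{proof}

Taking exponentials gives the corresponding weighted geometric mean for multiplicative
comparisons.

For the physical reading, regard each edge as a resistance $1/v_{ij}$ in series with a
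voltage source $b_{ij}$ directed from $i$ to $j$, and give node $i$ the potential $-y_i$.
The current from $i$ to $j$ is then $v_{ij}r_{ij}$. The cut equation says that no net
current leaves $U$, which is Kirchhoff's Current Law for a set of nodes.

\section{Conclusions}

On a connected comparison graph, the equality of the spanning tree mean and the
(logarithmic) least squares solution follows from adding up one table of residuals in two
ways. Optimality enters through the derivative of a quadratic in one variable. The
combinatorial step is that deleting an edge splits a tree in two, and any edge between the
parts joins them into a tree again. The proof shows that every optimum equals the mean, so
it also establishes uniqueness. Positive weights and repeated comparisons require no
further idea.

\begin{thebibliography}{99}

\bibitem{BenTalTeboulle1990}
Ben-Tal, A., Teboulle, M. (1990):
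A geometric property of the least squares solution of linear equations,
Linear Algebra and its Applications \textbf{139}, 165--170

\bibitem{Bollobas1998}
Bollob\'as, B. (1998):
Modern Graph Theory, Graduate Texts in Mathematics, Volume 184, Springer, New York

\bibitem{BozokiFulopRonyai2010}
Boz\'oki, S., F\"ul\"op, J., R\'onyai, L. (2010):
On optimal completion of incomplete pairwise comparison matrices,
Mathematical and Computer Modelling \textbf{52}(1-2) 318--333

\bibitem{BozokiTsyganok2019}
Boz\'oki, S., Tsyganok, V. (2019):
The (logarithmic) least squares optimality of the arithmetic (geometric) mean of weight
vectors calculated from all spanning trees for incomplete additive (multiplicative)
pairwise comparison matrices,
International Journal of General Systems \textbf{48}(4) 362--381, arXiv:1701.04265

\bibitem{CatanzaroChernyakKlein2015}
Catanzaro, M.J., Chernyak, V.Y., Klein, J.R. (2015):
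Kirchhoff's theorems in higher dimensions and Reidemeister torsion,
Homology, Homotopy and Applications \textbf{17}(1) 165--189, arXiv:1206.6783

\bibitem{CrawfordWilliams1985}
Crawford, G., Williams, C. (1985):
A note on the analysis of subjective judgment matrices,
Journal of Mathematical Psychology \textbf{29}(4) 387--405

\bibitem{CsatoBozoki2026}
Csat\'o, L., Boz\'oki, S. (2026):
Incomplete pairwise comparison matrices and their applications, arXiv:2603.26552

\bibitem{Jacobi1841}
Jacobi, C.G.J. (1841):
De formatione et proprietatibus determinantium,
Journal f\"ur die reine und angewandte Mathematik \textbf{22}, 285--318

\bibitem{KasselLevy2022}
Kassel, A., L\'evy, T. (2022):
On the mean projection theorem for determinantal point processes, arXiv:2203.04628

\bibitem{Kirchhoff1847}
Kirchhoff, G. (1847):
Ueber die Aufl\"osung der Gleichungen, auf welche man bei der Untersuchung der linearen
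Vertheilung galvanischer Str\"ome gef\"uhrt wird,
Annalen der Physik und Chemie \textbf{72}(12) 497--508

\bibitem{Kwiesielewicz1996}
Kwiesielewicz, M. (1996):
The logarithmic least squares and the generalised pseudoinverse in estimating ratios,
European Journal of Operational Research \textbf{93}(3) 611--619

\bibitem{LundySirajGreco2017}
Lundy, M., Siraj, S., Greco, S. (2017):
The mathematical equivalence of the ``spanning tree'' and row geometric mean preference
vectors and its implications for preference analysis,
European Journal of Operational Research \textbf{257}(1) 197--208

\bibitem{NerodeShank1961}
Nerode, A., Shank, H. (1961):
An algebraic proof of Kirchhoff's network theorem,
American Mathematical Monthly \textbf{68}(3) 244--247

\bibitem{RheeByunSeo2026}
Rhee, K., Byun, H., Seo, J. (2026):
Contact geometry and covariance deficits in volume-sampled least squares, arXiv:2608.26877

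\bibitem{SirajMikhailovKeane2012}
Siraj, S., Mikhailov, L., Keane, J.A. (2012):
Enumerating all spanning trees for pairwise comparisons,
Computers \& Operations Research \textbf{39}(2) 191--199

\bibitem{TakedaYu1995}
Takeda, E., Yu, P.L. (1995):
Assessing priority weights from subsets of pairwise comparisons in multiple criteria
optimization problems,
European Journal of Operational Research \textbf{86}(2) 315--331

\bibitem{Tsyganok2010}
Tsyganok, V. (2010):
Investigation of the aggregation effectiveness of expert estimates obtained by the pairwise
comparison method,
Mathematical and Computer Modelling \textbf{52}(3-4) 538--544

\end{thebibliography}
\end{document}
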